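# WHEN DO ADAPTIVE DYNAMICS CONVERGE IN COORDINATION GAMES? A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

This paper reconsiders the convergence theorem of Crawford (1995). That theorem asserts that adaptive players with bounded strategies converge almost surely to an equilibrium if their adjustment rates are bounded away from zero and their trends and shock variances have finite sums. With continuous strategies, the assertion is false for every order statistic other than the minimum and the maximum. A short sample-path argument shows that under the original hypotheses players' strategies merge, and gives a necessary and sufficient condition for them to converge. The original theorem follows for the minimum, the maximum, and the mean. It follows for every admissible summary statistic if the standard deviations of the shocks have a finite sum. With discrete strategies, the original hypotheses suffice for every order statistic.

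KEYWORDS: Coordination, learning, almost sure convergence, order statistics.

## 1. INTRODUCTION

A THEORY OF LEARNING in coordination games has two things to explain before it can say which equilibrium is selected: why players come to agree, and why the strategy on which they agree stops moving. In the experiments of Van Huyck, Battalio, and Beil (1990, 1991), each subject's best reply was determined by the minimum or the median of the efforts chosen in a group. Crawford (1995) explained the results with a model in which players move toward the latest value of this summary statistic, subject to idiosyncratic shocks that fade with experience. Crawford and Broseta (1998) and Broseta (2000) developed the model further.

The model's predictions about limiting outcomes rest on Proposition 2 of Crawford (1995), henceforth "Crawford's theorem." It asserts that play converges almost surely when strategies are bounded, adjustment rates are bounded away from zero, and the trends and the variances of the shocks have finite sums. The published argument applies the stochastic approximation methods of Nevel'son and Has'minskii (1973) to a quadratic Lyapunov function. It then compares the bounded and unbounded processes, and argues separately against oscillation.

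The theorem cannot be proved in its published generality, because it is false. In a median game with continuous strategies, players can satisfy all of its hypotheses and yet travel together from one end of the strategy space to the other forever. This paper gives a short proof of a corrected theorem. Under exactly the original hypotheses, Proposition 1 shows that players come to agree, and computes the limiting oscillation of their common strategy. The proof needs no Lyapunov function, stochastic approximation theorem, or comparison process. Probability enters once, through the convergence of an $L^2$-bounded martingale.

The consequences for Crawford's theorem are as follows, with its hypotheses maintained in every row.

| Strategies | Summary statistic | Additional hypothesis | Status | Proposition |
|---|---|---|---|---|
| Continuous | Minimum, maximum, mean | None | True | 2(a) |
| Continuous | Any admissible statistic | Summable standard deviations | True | 2(b) |
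| Continuous | Order statistic other than minimum or maximum | None | False; 2(b) is sharp | 3 |
| Continuous | Any order statistic | Symmetric additive shocks; both shock components have summable variances | True | 4 |
| Discrete | Any convex combination of order statistics | None | True | 5 |

Several ingredients come from earlier work. Treating disagreement and the population average separately, with a martingale argument for the average, is standard in the study of noisy consensus; see Kar and Moura (2009, Theorems 3 and 4). Contraction of the range is a classical device. Popescu and Vaidya (2026, Section 4) use it to obtain a counterpart of Proposition 2(b) for averaging dynamics, and the use of upcrossings goes back to Doob. That mean-zero noise gives an order statistic a drift proportional to its standard deviation is Crawford's (1995, Proposition 5) own observation, and his numerical approximations suppose that the standard deviations are summable. What is added here is the oscillation formula, the counterexample, and their use to determine when the theorem holds. I know of no earlier correction of it.

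Section 2 states the model. Section 3 contains the corrected theorem, its proof, and the counterexample. Sections 4 and 5 are supplements on symmetric shocks and discrete strategies.

## 2. THE MODEL WITH CONTINUOUS STRATEGIES

There are $n$ players. In period $t=0,1,\ldots$, player $i$ chooses $x_{it}$ from an interval $[\underline x,\bar x]$, where $\underline x<\bar x$. All players then observe $y_t=f(x_t)$, where $x_t=(x_{1t},\ldots,x_{nt})$. The summary statistic $f$ is *admissible*, meaning that it is continuous and satisfies
$$f(a+bv_1,\ldots,a+bv_n)=a+bf(v_1,\ldots,v_n)\qquad\text{for all } a \text{ and all } b\ge0 .$$
The pure-strategy equilibria are the profiles in which all players make the same choice.

Let $\Pi$ send each real number to the nearest point of $[\underline x,\bar x]$. Crawford's truncated learning process starts from $x_{i0}=\Pi(\alpha_0+\zeta_{i0})$ and follows
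$$x_{it}=\Pi\big(\alpha_t+\beta_ty_{t-1}+(1-\beta_t)x_{i,t-1}+\zeta_{it}\big)\qquad(t\ge1).\tag{1}$$
The trends $\alpha_t$ and adjustment rates $\beta_t$ are constants. The shocks are $\zeta_{i0}=\varepsilon_{i0}$ and
$$\zeta_{it}=\varepsilon_{it}+(y_{t-1}-x_{i,t-1})\eta_{it}\qquad(t\ge1).\tag{2}$$

The pairs $(\varepsilon_{it},\eta_{it})$ have mean zero and are independent across players and periods. Their distribution is the same for all players but may depend on $t$. Thus $\zeta_{it}$ has mean zero given the past. The variances of $\varepsilon_{it}$, $\eta_{it}$, and $\zeta_{it}$ are finite, and are denoted $\sigma_{\varepsilon t}^2$, $\sigma_{\eta t}^2$, and $\sigma_{\zeta t}^2$. They refer to the shocks in (2), before truncation.

The hypotheses of Crawford's theorem are
$$0<\underline\beta\le\beta_t\le1\ \text{ for all }t,\qquad \sum_t\alpha_t\ \text{ converges},\qquad \sum_t\sigma_{\zeta t}^2<\infty .\tag{3}$$
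Its conclusion is that, with probability 1, $y_t$ and all the $x_{it}$ converge to a common limit. The series $\sum_t\alpha_t$ need not converge absolutely.

## 3. ANALYSIS

Two standard facts will be used. First, a series of martingale differences with summable variances converges with probability 1 (Williams (1991, Section 12.1)). Second, if nonnegative sequences satisfy
$$u_t\le(1-\underline\beta)u_{t-1}+e_t,\tag{4}$$
then $u_t\le(1-\underline\beta)^tu_0+\sum_{k=0}^{t-1}(1-\underline\beta)^ke_{t-k}$. Hence $u_t$ tends to zero, is summable, or is square summable whenever $e_t$ has the same property.

Write $\|v\|=\max_i|v_i|$. Let $m_t$ be the average of the $x_{it}$, and let $D_t=\max_ix_{it}-\min_ix_{it}$ be their range. The cumulative pull of the summary statistic on the average is
$$S_t=\sum_{r=1}^t\beta_r(y_{r-1}-m_{r-1}).$$
Its largest late rise and largest late fall are
$$R=\limsup_{s\to\infty}\,\sup_{t\ge s}\,(S_t-S_s),\qquad F=\limsup_{s\to\infty}\,\sup_{t\ge s}\,(S_s-S_t),$$
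both of which lie in $[0,\infty]$. These two numbers decide whether play converges.

**PROPOSITION 1:** *Let $f$ be admissible and assume (3). Then, with probability 1, $x_{it}-y_t\to0$ for every $i$, and*
$$\limsup_t y_t-\liminf_t y_t=\min\{R,\ F,\ \bar x-\underline x\}.$$
*In particular, outside a null set, $y_t$ and the $x_{it}$ converge to a common limit if and only if $R=0$ or $F=0$.*

PROOF: With probability 1, the martingale series $\sum_t\zeta_{it}$ converges for every $i$. Fix such a sample path. Then $\zeta_t\to0$, and $M_t=\sum_{r=1}^t(\alpha_r+n^{-1}\sum_i\zeta_{ir})$ converges.

Because $\Pi$ does not increase distances, comparing two players in (1) gives
$$D_t\le(1-\underline\beta)D_{t-1}+2\|\zeta_t\|,\tag{5}$$
so $D_t\to0$. Writing $x_{it}=m_t+D_tv_i$ with $\|v\|\le1$ shows that
$$|y_t-m_t|\le KD_t,\qquad\text{where }K=\max_{\|v\|\le1}|f(v)|.\tag{6}$$
This proves the first assertion. It remains to compute $W=\limsup m_t-\liminf m_t$.

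Fix $a>\underline x$. When $r$ is large, $m_r\ge a$ implies that every $x_{ir}$ exceeds $\underline x$, so that $\Pi$ raises no one's strategy in period $r$. Averaging (1) over players and summing over periods therefore gives
$$m_t-m_s\le S_t-S_s+o(1)\qquad\text{if } m_r\ge a\text{ for all } s<r\le t.\tag{7}$$
The term $o(1)$ is $M_t-M_s$, which tends to zero as $s\to\infty$, uniformly in $t\ge s$.

Suppose $\liminf m_t<a<b<\limsup m_t$. Take an arbitrarily late $t$ with $m_t>b$, and let $s$ be the last earlier period with $m_s<a$. Then (7) gives $R\ge b-a$. Hence $W\le R$. Exchanging the roles of the two bounds gives $W\le F$, and clearly $W\le\bar x-\underline x$.

Finally, if $W<\bar x-\underline x$, then either $\liminf m_t>\underline x$ or $\limsup m_t<\bar x$. In the first case (7) applies to all large $s\le t$. Thus $S_s-S_t\le m_s-m_t+o(1)$, and $F\le W$. In the second case $R\le W$, symmetrically. *Q.E.D.*

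The criterion does not require $S_t$ to converge. A pull that always points the same way can do no more than carry the players to a boundary.

**PROPOSITION 2:** *Let $f$ be admissible and assume (3). Then $y_t$ and the $x_{it}$ converge to a common limit with probability 1 in each of the following cases:*

*(a) $f$ is everywhere at most the arithmetic mean, or everywhere at least the arithmetic mean. This includes the minimum, the maximum, and the mean itself.*

*(b) $\sum_t\sigma_{\zeta t}<\infty$.*

PROOF: In case (a), $S_t$ is monotone, so $R=0$ or $F=0$. In case (b), $E\sum_t\|\zeta_t\|\le n\sum_t\sigma_{\zeta t}<\infty$. With probability 1, therefore, $\sum_tD_t<\infty$ by (5), and $S_t$ converges by (6), so $R=F=0$. *Q.E.D.*

This completes the proof of the corrected theorem. The next result shows that the correction is necessary. It also shows that, for the order statistics not covered by (a), no weaker condition on the variances alone can replace (b).

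**PROPOSITION 3:** *Let $f$ be the $j$th smallest of its $n$ arguments, where $1<j<n$. Let $c_1,c_2,\ldots$ be positive numbers with $\sum c_t^2<\infty$ and $\sum c_t=\infty$. For $t\ge1$, set $\alpha_t=0$, $\beta_t=1$, and $\eta_{it}=0$. There are distributions for the $\varepsilon_{it}$ with $\sigma_{\zeta t}=c_t$ for $t\ge1$, so that (3) holds, under which $y_t$ equals each of $\underline x$ and $\bar x$ infinitely often with probability 1.*

PROOF: Let $B_1,\ldots,B_n$ be independent Bernoulli variables with mean $p$. Put $\xi_i=(B_i-p)/\sqrt{p(1-p)}$, which has mean 0 and variance 1. The sign of $Ef(\xi)$ is that of $P(f(B)=1)-p$.

The event $f(B)=1$ requires at least two ones, so its probability is $O(p^2)$. Hence $Ef(\xi)<0$ for some $p=p_-$ near 0. Similarly, $f(B)=0$ requires at least two zeros, so $Ef(\xi)>0$ for some $p=p_+$ near 1.

In period $t\ge1$, let $\varepsilon_t$ be an independent copy of $c_t\xi$, with $p$ equal to $p_-$ or $p_+$. Put $T_t=\sum_{r=1}^tf(\varepsilon_r)$. Use $p_+$ until $ET_t>1$, then $p_-$ until $ET_t<-2$, then $p_+$ until $ET_t>3$, and so on. This schedule is deterministic, and each stage ends because $\sum c_t=\infty$.

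The summands of $T_t$ are independent, with variances at most $nc_t^2$, so $T_t-ET_t$ converges with probability 1. Thus $T_t$ is almost surely unbounded both above and below.

Order statistics commute with nondecreasing maps, so (1) gives
$$y_t=\Pi\big(y_{t-1}+f(\varepsilon_t)\big).$$
If $y_t<\bar x$ for all $t>s$, then $y_t\ge y_s+T_t-T_s$ for all $t>s$, which is impossible. So $y_t=\bar x$ infinitely often, and likewise $y_t=\underline x$ infinitely often. *Q.E.D.*

For a concrete instance, take the median of three players. Let $\xi_{it}$ equal $-1$ with probability $2/3$ and $2$ with probability $1/3$. Each $\xi_{it}$ has mean zero, but the median of three equals $2$ with probability $7/27$, and so has mean $-2/9$. The shocks $\varepsilon_{it}=\pm\xi_{it}/t$ have summable variances $2/t^2$. If the common sign is reversed after sufficiently long blocks, the median crosses the whole strategy space forever. Truncation only reduces the absolute values of these shocks, so the example also applies if the variances in (3) are measured after truncation.

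The example locates the error in the published proof. Its last step excludes oscillation between equilibria on the ground that $\sum\alpha_t$ and $\sum\zeta_{it}$ converge. But the increments of $x_{it}$ contain a third term, $\beta_t(y_{t-1}-x_{i,t-1})$. This term tends to zero, yet its partial sums may oscillate.

## 4. SYMMETRIC SHOCKS

The counterexample uses skewed shocks, whereas Crawford's applications use normal ones. This section covers symmetric shocks, under the separate conditions on $\sigma_{\varepsilon t}^2$ and $\sigma_{\eta t}^2$ that he offers as sufficient for the variance condition in (3).

The proof uses the martingale decomposition of McLeish (1975). It also uses Doob's inequality, which states that $E\sup_tN_t^2\le4\sup_tEN_t^2$ for a martingale $N_t$ (Williams (1991, Section 14.11)).

**PROPOSITION 4:** *Let $f$ be an order statistic and assume (3). Suppose each $\varepsilon_{it}$ is distributed symmetrically about zero, and that $\sum_t\sigma_{\varepsilon t}^2$ and $\sum_t\sigma_{\eta t}^2$ are finite. Then $y_t$ and the $x_{it}$ converge to a common limit with probability 1.*

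PROOF: Reflecting the strategy space if necessary, suppose $f$ is the $j$th order statistic with $j\le(n+1)/2$. Put
$$g(v)=f(v)-n^{-1}\sum_iv_i,\qquad \rho(v)=\max_iv_i-\min_iv_i.$$
When $v'$ is replaced by $v$, both $f$ and the mean change by an amount between the smallest and largest coordinates of $v-v'$. Hence $|g(v)-g(v')|\le\rho(v-v')$.

Define $w_0=0$ and $w_t=(1-\beta_t)w_{t-1}+\varepsilon_t$. By (4), $w_t\to0$ with probability 1. The coordinates of $w_t$ are independent and symmetric, so its $j$th and $(n+1-j)$th order statistics have opposite means. It follows that $Eg(w_t)\le0$.

I first show that $\sum_tG_t$ converges with probability 1, where $G_t=\beta_{t+1}[g(w_t)-Eg(w_t)]$. Let $E_r$ denote expectation given $\varepsilon_1,\ldots,\varepsilon_r$. Then
$$G_t=\sum_{k=0}^{t-1}d_{tk},\qquad d_{tk}=E_{t-k}G_t-E_{t-k-1}G_t.$$
Replacing $\varepsilon_{t-k}$ by an independent copy $\varepsilon'$ changes $G_t$ by at most $(1-\underline\beta)^k\rho(\varepsilon_{t-k}-\varepsilon')$. Therefore $(Ed_{tk}^2)^{1/2}\le C(1-\underline\beta)^k\sigma_{\varepsilon,t-k}$, where $C$ depends only on $n$. For fixed $k$ the $d_{tk}$ are martingale differences, so Doob's and Minkowski's inequalities give
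$$\Big(E\sup_{t\ge s}\Big|\sum_{r=s}^tG_r\Big|^2\Big)^{1/2}\le2C\sum_{k\ge0}(1-\underline\beta)^k\Big(\sum_{r\ge\max(1,\,s-k)}\sigma_{\varepsilon r}^2\Big)^{1/2}.$$
The right side tends to zero as $s\to\infty$, by dominated convergence. The partial sums of $\sum_tG_t$ are thus almost surely Cauchy.

Next, (2) gives $\rho(\zeta_t-\varepsilon_t)\le2D_{t-1}\|\eta_t\|$. With probability 1 both factors are square summable, the first by (5). Hence $\sum_t\rho(\zeta_t-\varepsilon_t)<\infty$.

Fix a path with these properties and those used in Proposition 1. Suppose $\liminf m_t<a<b<\limsup m_t$. There are arbitrarily late $s<t$ with $m_s<a$, $m_t>b$, and $a\le m_r\le b$ for $s<r<t$. Because $D_r\to0$, no truncation occurs in the intermediate periods once $s$ is large. In those periods,
$$\rho(x_r-w_r)\le(1-\underline\beta)\rho(x_{r-1}-w_{r-1})+\rho(\zeta_r-\varepsilon_r).$$
Summing gives
$$\underline\beta\sum_{r=s}^{t-1}\rho(x_r-w_r)\le\rho(x_s-w_s)+\sum_{r>s}\rho(\zeta_r-\varepsilon_r)=o(1).$$
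Since $Eg(w_r)\le0$, it follows that
$$S_t-S_s=\sum_{r=s}^{t-1}\beta_{r+1}g(x_r)\le\sum_{r=s}^{t-1}G_r+o(1)=o(1).$$
This contradicts (7), because $m_t-m_s>b-a$. So $m_t$ converges, and $y_t$ and the $x_{it}$ share its limit. *Q.E.D.*

## 5. DISCRETE STRATEGY CHOICE

Crawford (1995, Section 5) also asserts convergence when the strategies are $1,\ldots,N$, as in the experiments, where $N=7$. In this version $x_{it}$ is a belief, which follows (1) and (2) on an interval $[\underline x,\bar x]\supseteq[1,N]$. Player $i$ chooses the strategy nearest to $x_{it}$, with ties broken downward. The statistic $y_t$ is computed from these choices, and may itself be rounded.

No additional condition on the shocks is needed here, because a vanishing shock cannot dislodge players who have agreed on a grid point.

**PROPOSITION 5:** *In the discrete model, assume (3). Suppose $y_t$ always lies between the smallest and largest choices, as it does for any convex combination of order statistics. Then, with probability 1, $y_t$ and the $x_{it}$ converge to a common limit. If $y_t$ is integer-valued, as it is for an order statistic, all players choose that limit from some period on.*

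PROOF: As before, $\zeta_t\to0$ with probability 1, and (5) gives $D_t\to0$. Since $y_{t-1}$ and $x_{i,t-1}$ lie in $[\underline x,\bar x]$, equation (1) can be written
$$x_{it}=\beta_ty_{t-1}+(1-\beta_t)x_{i,t-1}+e_{it},\qquad|e_{it}|\le|\alpha_t|+|\zeta_{it}|\to0.\tag{8}$$
Choose $T$ so that $|e_{it}|<\underline\beta/2$ for all $i$ and all $t>T$.

Suppose all players choose the same strategy $k$ in some period $t\ge T$. Then $y_t=k$. If $k<N$, then $x_{it}\le k+\tfrac12$, so (8) gives $x_{i,t+1}<k+\tfrac12$. Similarly, $x_{i,t+1}>k-\tfrac12$ if $k>1$. By induction all players choose $k$ forever. Applying (4) to $|x_{it}-k|$ then shows that $x_{it}\to k$.

Otherwise, choices differ in every period $t\ge T$. Once $D_t<1$, the choices are the two integers adjacent to some half-integer $h_t$, with $|x_{it}-h_t|\le D_t$ and $|y_t-h_t|\le\tfrac12$. By (8),
$$h_t-h_{t-1}=\beta_t(y_{t-1}-h_{t-1})+o(1).$$
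The left side is an integer, and the right side is eventually less than 1 in absolute value. So $h_t$ is eventually a constant $h$, and $x_{it}\to h$. The same equation then gives $y_t\to h$. This case cannot arise if $y_t$ is integer-valued. *Q.E.D.*

## 6. CONCLUSION

Under Crawford's hypotheses, players come to agree because the range of their strategies contracts. Whether they also come to rest is a separate question. With continuous strategies they do so, almost surely, unless the summary statistic keeps pulling their average a nonvanishing distance in both directions.

For applications, suppose the conditions on $\alpha_t$ and $\beta_t$ in (3) hold, and that $\sigma_{\varepsilon t}^2$ and $\sigma_{\eta t}^2$ are $O(t^{-\lambda})$, as in Crawford's econometric specification. Then $\lambda>1$ ensures convergence in minimum games. It also does so in median games with symmetric shocks or discrete strategies. To ensure convergence in a continuous median game with an odd number $n\ge3$ of players and unrestricted shock distributions, the exact requirement is $\lambda>2$.
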